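# Optimal Approximation Guarantees for Smooth Adversarial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth adversarial regression loss is the sum of a standard regression loss and a label-free penalty on the local variation of the predictor. We determine how closely such losses can approximate the best-in-class adversarial squared error. We first prove general lower bounds. No penalty guarantees a factor below 4, even with noise-free labels, the family of all bounded measurable functions, and a standard loss and penalty weight tuned to the distribution. On non-convex hypothesis sets, none guarantees a factor below 9. We then examine specific penalties. The one proposed by Mao, Mohri and Zhong (2024) admits no finite factor, and the best increasing function of it has factor exactly 9. A new convex penalty, a Moreau envelope of the adversarial loss, attains the optimal factor 4 on every convex hypothesis set. As an application, we show that 4 is also the optimal factor for semi-supervised learners whose label requirement depends only on the standard Rademacher complexity (Section 5).

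## 1 Introduction

Robust predictors are often trained without evaluating the adversarial loss. One fits the clean data with an ordinary loss and adds a term that discourages the prediction from moving when the input is perturbed. This term does not involve the label, so it can be estimated from unlabeled data. The adversary, however, sees the label and pushes the prediction away from it. How much robustness is lost with a penalty that does not know which direction is harmful?

For regression, Mao, Mohri and Zhong (2024) derived objectives of this kind from their $\mathcal H$-consistency bounds. Their *smooth adversarial regression losses* are

$$L(h(x),y)+\tau\,\rho(h,x),\qquad \rho(h,x)=\sup_{\|x'-x\|\le\gamma}|h(x')-h(x)|, \tag{1}$$

where $L$ is, for instance, the Huber loss or an $\ell_p$ loss. They bound the adversarial squared error by the best standard error, a function of the $L$-estimation error, and the penalty itself. This leaves two questions open. How does a minimizer of (1) compare with the most robust hypothesis in the class? How much could be gained by choosing $L$, $\tau$ or the penalty differently?

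This paper answers both. We begin with lower bounds that apply to every penalty (Section 3). We then analyze the penalty $\rho$, its increasing transforms, and a new penalty that matches the lower bounds (Section 4). The table gives the worst-case ratio between the adversarial squared error of a surrogate minimizer and the best-in-class adversarial squared error. Its finite entries are exact.

| Penalty | All measurable functions | Convex sets | Arbitrary sets |
|---|---|---|---|
| $\rho$, as in (1) | $\infty$ (for $L=\ell_2$) | $\infty$ | $\infty$ |
| Best increasing function of $\rho$ | 9 | 9 | 9 |
| Best penalty | **4** | **4** | 9 |

The optimal loss is simple. If $h^+(x)$ and $h^-(x)$ are the supremum and infimum of $h$ over the perturbation ball, it is

$$(h(x)-y)^2+\tfrac12\big(h^+(x)-h(x)\big)^2+\tfrac12\big(h(x)-h^-(x)\big)^2. \tag{2}$$

It requires the same two inner optimizations as $\rho$.

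Our bounds also account for the accuracy of the comparator. In root-mean-square units, the best penalty loses exactly the comparator's standard error, whereas every increasing function of $\rho$ loses at least twice as much. Section 5 shows that the former price is unavoidable for any learner that uses few labels.

**Previous work.** $\mathcal H$-consistency bounds were introduced by Awasthi et al. (2022), and the consistency of adversarial classification losses was studied by Awasthi et al. (2021). Label-free penalties underlie TRADES (Zhang et al., 2019) and its semi-supervised variants (Carmon et al., 2019).

The closest result is that of Pang et al. (2022, Theorem 3). For a metric loss, they show that the TRADES objective with weight one lies between the adversarial error and three times that error. The same triangle inequalities give the factor 9 for the squared loss, and the upper bounds in Theorems 4 and 7 are versions of their argument. We know of no earlier smaller factor for general convex hypothesis sets, and of no lower bound covering all penalties. In regression, Bahmani (2024) relates standard and adversarial errors to $\mathbb E\rho^2$, Dohmatob and Scetbon (2023) give constant-factor guarantees for penalized linear models, and Peng (2026) studies minimax rates for the penalty $\rho^2$.

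For semi-supervised robust classification, Attias, Hanneke and Mansour (2022) obtain a factor 3 with few labels, show that a factor 1 is impossible, and ask for the optimal factor. Section 5 settles a regression analogue, with a distribution-dependent complexity measure. The improvement from 3 to 2 in root-mean-square units parallels that of Bousquet, Kane and Moran (2019) in density estimation.

## 2 Preliminaries

**Adversarial regression.** The input space $\mathcal X$ is a subset of a normed space, and $U(x)=\{x'\in\mathcal X:\|x'-x\|\le\gamma\}$. Labels and hypotheses take values in $[-B,B]$, and $\mathcal H_{\rm all}$ is the set of all measurable functions with such values. We assume that suprema over $U(x)$ are measurable. Let

$$\ell_2(h,x,y)=|h(x)-y|^2,\qquad \tilde\ell_2(h,x,y)=\sup_{x'\in U(x)}|h(x')-y|^2 .$$

For a loss $S$, a distribution $\mathcal D$ and a hypothesis set $\mathcal H$, write

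$$\mathcal E_S(h)=\mathbb E_{\mathcal D}\,S(h,x,y),\qquad \mathcal E_S^*(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_S(h),\qquad \Delta_S(h)=\mathcal E_S(h)-\mathcal E^*_S(\mathcal H).$$

We call $(\mathcal D,\mathcal H)$ *regular* if $y=h(x)$ almost surely for some $h\in\mathcal H$, and $\{h(x):h\in\mathcal H\}=[-B,B]$ for every $x$. A regular pair satisfies all the assumptions made by Mao et al. (2024) for the Huber and $\ell_p$ losses. Any noise-free distribution forms a regular pair with $\mathcal H_{\rm all}$.

**Smooth adversarial losses.** A *penalty* is a function $R(h,x)\ge0$ that depends only on $x$ and the restriction of $h$ to $U(x)$, is continuous in $h$ for the supremum norm, and vanishes exactly when $h$ is constant on $U(x)$. It is *monotone* if $R(h,x)=\Phi(x,h(x),h(U(x)))$ with $\Phi$ non-decreasing under inclusion of its last argument. A *smooth adversarial loss* is

$$S(h,x,y)=L(h(x),y)+\tau R(h,x),$$

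where $L$ is any continuous function and $\tau>0$. Neither $L$ nor $R$ has to be convex.

For a finitely supported $\mathcal D$, we call $h\in\mathcal H$ *$R$-efficient* if it minimizes $\mathbb E_xR(\cdot,x)$ among the members of $\mathcal H$ that agree with it on the support of the marginal $\mathcal D_{\mathcal X}$. Every minimizer of $\mathcal E_S$ is $R$-efficient. A lower bound for all $R$-efficient hypotheses therefore holds even if $L$ and $\tau$ are chosen with knowledge of $\mathcal D$.

**Approximate $\mathcal H$-consistency bounds.** Let $\operatorname{std}(h)=\mathcal E_{\ell_2}(h)^{1/2}$ and $\operatorname{adv}(h)=\mathcal E_{\tilde\ell_2}(h)^{1/2}$. For a parameter $\kappa\in(0,1]$, fixed throughout, define

$$\operatorname{OPT}_\kappa(\mathcal H)=\inf_{h\in\mathcal H}\max\{\operatorname{adv}(h),\operatorname{std}(h)/\kappa\}.$$

Since $\operatorname{std}\le\operatorname{adv}$, we have $\operatorname{OPT}_1(\mathcal H)^2=\mathcal E^*_{\tilde\ell_2}(\mathcal H)$. Smaller values of $\kappa$ describe comparators that are much more accurate on clean inputs than on perturbed ones. We study bounds of the form

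$$\operatorname{adv}(h)\le C\operatorname{OPT}_\kappa(\mathcal H)+\Gamma(\Delta_S(h))\quad\text{for all }h\in\mathcal H,\qquad\Gamma(0)=0. \tag{3}$$

The table in the introduction reports the smallest $C^2$ for $\kappa=1$. Surrogate minimizers exist in all our constructions, so our lower bounds exclude (3) for every $\Gamma$.

## 3 General lower bounds

Our main lower bound holds in the setting usually most favorable to a surrogate loss: noise-free labels and an unrestricted hypothesis set.

**Theorem 1 (All measurable functions).** *For every $\eta\in(0,1)$, there is a finite set $\mathcal X\subset(\mathbb R^d,\|\cdot\|_\infty)$ with the following property for $\gamma=1$. For every penalty $R$, there is a noise-free distribution under which every $R$-efficient $h\in\mathcal H_{\rm all}$ satisfies*

$$\operatorname{adv}(h)>(1+\kappa-\eta)\operatorname{OPT}_\kappa(\mathcal H_{\rm all}).$$

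*For monotone penalties, the same holds with $\mathcal X=\mathbb R^d$.*

The proof is in Appendix A.2. It uses a chain of perturbation balls, each touching the next. Heavy auxiliary points force any robust hypothesis to take prescribed values at the centers. The penalty then determines the values at the contact points without seeing the labels, and one of two labelings makes its choice a bad one.

One difficulty is that the heavy points fix the central values only approximately. A penalty could infer the labels from the small deviations and use them to break ties. We prevent this with a second family of auxiliary points, which makes the choice of the penalty unique in the limit.

The requirement that $R$ vanish exactly on locally constant functions is not essential. If it is dropped, (3) still fails for every $C<1+\kappa$ (Remark 12).

Without convexity of the hypothesis set, the price doubles.

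**Theorem 2 (Non-convex sets).** *There is a compact hypothesis set $\mathcal H$ on a two-point input space with the following property. For every penalty $R$, there is a distribution $\mathcal D$ such that $(\mathcal D,\mathcal H)$ is regular and every smooth adversarial loss with penalty $R$ has a minimizer $h$ with*

$$\operatorname{adv}(h)\ge(1+2\kappa)\operatorname{OPT}_\kappa(\mathcal H)>0.$$

See Appendix A.3 for the proof.

## 4 Approximate $\mathcal H$-consistency bounds for adversarial regression

We now compare specific penalties with these limits. The upper bounds in this section need neither symmetry nor realizability.

### 4.1 Linear Penalty

The losses (1) are based on the pointwise inequality

$$\tilde\ell_2(h,x,y)\le\ell_2(h,x,y)+4B\rho(h,x), \tag{4}$$

which follows by factoring a difference of squares. Mao et al. (2024) state it with $3B$. The values $y=B$, $h(x)=-B+t$ and $h(x')=-B$ give an increase of $4Bt-t^2$, so $4B$ is needed.

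**Theorem 3.**

*(i) For $S=\ell_2+4B\rho$, every distribution, every $\mathcal H$ and every $h\in\mathcal H$,*

$$\mathcal E_{\tilde\ell_2}(h)\le\mathcal E^*_{\tilde\ell_2}(\mathcal H)+8B\,\mathcal E^*_{\tilde\ell_2}(\mathcal H)^{1/2}+\Delta_S(h).$$

*(ii) For every $t\in(0,B]$, there is a regular pair with $\mathcal H$ convex such that $\mathcal E^*_{\tilde\ell_2}(\mathcal H)\le t^2$, while $\mathcal E_{\tilde\ell_2}(h)\ge Bt/16$ for every $\rho$-efficient $h$.*

*(iii) For every $C>0$, there are a finite input space and a noise-free distribution such that, for all $\tau>0$, every minimizer $h$ of $\ell_2+\tau\rho$ over $\mathcal H_{\rm all}$ has $\mathcal E_{\tilde\ell_2}(h)>C\,\mathcal E^*_{\tilde\ell_2}(\mathcal H_{\rm all})$.*

The proof is in Appendix B.1. The worst-case error of the family (1) is thus of the order of the *square root* of the optimal error, and no choice of $L$ and $\tau$ improves this order.

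### 4.2 Squared Penalty

Squaring the averaged penalty $\mathbb E\rho$ leaves the efficient hypotheses unchanged. Squaring inside the expectation, as in the regression version of TRADES, gives a finite factor. No other increasing transform does better.

**Theorem 4.** *For $S=\ell_2+\frac{\kappa}{1+\kappa}\rho^2$, every distribution, every $\mathcal H$ and every $h\in\mathcal H$,*

$$\operatorname{adv}(h)\le(1+2\kappa)\operatorname{OPT}_\kappa(\mathcal H)+\sqrt{(2+1/\kappa)\Delta_S(h)}.$$

*Conversely, for every $\eta\in(0,1)$, there is a noise-free distribution with inputs in $(\mathbb R^7,\|\cdot\|_\infty)$ with the following property for $\gamma=1$. For every continuous, strictly increasing $\varphi$ with $\varphi(0)=0$, every $\varphi(\rho)$-efficient $h\in\mathcal H_{\rm all}$ satisfies*

$$\operatorname{adv}(h)>(1+2\kappa-\eta)\operatorname{OPT}_\kappa(\mathcal H_{\rm all}).$$

The proof is in Appendix B.2. It exploits the fact that $\rho$ records only the larger of the upward and downward variations. Once a downward variation is forced, an equal upward variation costs nothing.

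### 4.3 Moreau Penalty

We replace the unknown label by a free variable $a$ and charge for its distance to the clean prediction:

$$R_\kappa(h,x)=\min_{a}\big\{\ell_2(h,x,a)+\kappa\,\tilde\ell_2(h,x,a)\big\},\qquad S_\kappa=\ell_2+R_\kappa .$$

This is a Moreau envelope of the adversarial loss in its label argument, evaluated at $h(x)$. Mao et al. (2024) mention a possible link between their losses and Moreau envelopes as a direction for future work.

The function $R_\kappa$ is a monotone penalty. It is convex in $h$, being a partial minimum of a jointly convex function. Put $b=\frac12(h^+(x)+h^-(x))-h(x)$ and $r=\frac12(h^+(x)-h^-(x))$, so that $|b|\le r$ and $\rho=|b|+r$. Minimizing $u^2+\kappa(|u-b|+r)^2$ over $u$ gives

$$R_\kappa=\begin{cases}b^2+\kappa r^2,&|b|\le\kappa r,\\[2pt] \frac{\kappa}{1+\kappa}\rho^2,&|b|>\kappa r.\end{cases}$$

In particular, $S_1$ is the loss (2).

**Theorem 5.** *For every distribution, every convex $\mathcal H$ and every $h\in\mathcal H$,*

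$$\operatorname{adv}(h)\le(1+\kappa)\operatorname{OPT}_\kappa(\mathcal H)+\sqrt{(2+1/\kappa)\Delta_{S_\kappa}(h)}.$$

*For arbitrary $\mathcal H$, the bound holds with $1+2\kappa$ in place of $1+\kappa$. Both statements also hold for bounded labels and hypotheses with values in $\mathbb R^k$, with $|\cdot|$ the Euclidean norm.*

The proof, in Appendix B.3, writes the surrogate error as a squared distance in a Hilbert space and uses the variational inequality for a projection. A similar use of variational inequalities appears in price-of-anarchy bounds (Correa, Schulz and Stier-Moses, 2008).

By Theorems 1 and 2, $S_\kappa$ has the optimal factor for convex sets and for arbitrary sets simultaneously. The coefficient $2+1/\kappa$ is also exact for this loss. Equality holds on $\mathcal H_{\rm all}$ for a point mass at $(x,0)$ when $h(x)=t$ and $h^\pm(x)=2t\pm t/\kappa$, with $t>0$ small.

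A constraint on the standard error preserves convexity. Applying Theorem 5 to the constrained set shows that no clean accuracy has to be given up.

**Corollary 6.** *Let $\mathcal H$ be convex, let $h^*\in\mathcal H$ have $\operatorname{std}(h^*)>0$, and set $\kappa=\operatorname{std}(h^*)/\operatorname{adv}(h^*)$. Every minimizer $h$ of $\mathcal E_{S_\kappa}$ over $\{h\in\mathcal H:\operatorname{std}(h)\le\operatorname{std}(h^*)\}$ satisfies*

$$\operatorname{std}(h)\le\operatorname{std}(h^*),\qquad\operatorname{adv}(h)\le\operatorname{adv}(h^*)+\operatorname{std}(h^*).$$

### 4.4 Adversarial $\ell_1$ Loss

The gain from convexity depends on the target loss. For $\ell_1=\ell_2^{1/2}$ and $\tilde\ell_1=\tilde\ell_2^{1/2}$, the family (1) already contains an optimal surrogate. Let $\operatorname{OPT}^{(1)}_\kappa(\mathcal H)=\inf_{h\in\mathcal H}\max\{\mathcal E_{\tilde\ell_1}(h),\mathcal E_{\ell_1}(h)/\kappa\}$.

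**Theorem 7.** *For $S=\ell_1+\rho$, every distribution, every $\mathcal H$ and every $h\in\mathcal H$,*

$$\mathcal E_{\tilde\ell_1}(h)\le(1+2\kappa)\operatorname{OPT}^{(1)}_\kappa(\mathcal H)+\Delta_S(h).$$

*No smooth adversarial loss guarantees a smaller factor for all its minimizers, over all distributions and convex hypothesis sets.*

The proof is in Appendix B.4. Its lower-bound instance is noise-free but not realizable.

## 5 Application to semi-supervised adversarial regression

Suppose that the learner knows $\mathcal D_{\mathcal X}$, which models unlimited unlabeled data, and receives $m$ independent labeled examples. Let

$$\mathfrak R_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(x_i)$$

be the standard Rademacher complexity, where the $\sigma_i$ are independent uniform signs. This quantity does not involve the perturbation sets.

**Theorem 8.** *Let $\mathcal H$ be arbitrary, and let $\hat h$ minimize*

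$$\frac1m\sum_{i=1}^m(h(x_i)-y_i)^2+\mathbb E_xR_\kappa(h,x)$$

*over the convex hull of $\mathcal H$, to within $B^2/m$. With probability at least $1-\delta$,*

$$\operatorname{adv}(\hat h)\le(1+\kappa)\operatorname{OPT}_\kappa(\mathcal H)+\sqrt{\Big(2+\frac1\kappa\Big)\Big(16B\,\mathfrak R_m(\mathcal H)+8B^2\sqrt{\tfrac{\log(2/\delta)}{2m}}+\frac{B^2}m\Big)}.$$

No learner has a guarantee of this form with a smaller factor, whether or not it minimizes a surrogate loss.

**Theorem 9.** *Let $\mathcal X=\mathbb R$, $\gamma=1$ and $\eta\in(0,1)$. There is $s>0$ such that, for every $m$, there are a finite set $\mathcal H$ and a marginal $\mathcal D_{\mathcal X}$ with $\mathfrak R_m(\mathcal H)=0$ and the following property. For every learner, possibly randomized and with outputs outside $\mathcal H$, there is a noise-free distribution with this marginal such that $\operatorname{OPT}_\kappa(\mathcal H)\le s$ and, with probability at least $1-\eta$,*

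$$\operatorname{adv}(\hat h)>(1+\kappa-\eta)s.$$

Both proofs are in Appendix C. The two theorems concern agnostic learning: the instance in Theorem 9, unlike that in Theorem 1, is not realizable.

## 6 Conclusion

Separating robustness from the labels costs exactly a factor 4 in adversarial squared error on convex hypothesis sets, and exactly a factor 9 in general. The linear penalty attains neither bound, its square attains only the second, and the Moreau penalty attains both. These are worst-case statements, and we have not evaluated the new loss empirically. We leave open the optimal factors for adversarial $\ell_p$ losses with $p\notin\{1,2\}$, and for arbitrary semi-supervised learners under realizable symmetric noise.

## Appendix A. Proofs of general lower bounds

We often specify a distribution by unnormalized weights and compute all errors with those weights. Normalization changes neither the minimizers nor the ratios of errors.

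### A.1 Auxiliary lemmas

Our input spaces are finite forests, with $U(v)$ the closed neighborhood $N[v]$ of the vertex $v$. The first lemma realizes them in a normed space.

**Lemma 10.** *The vertex set $V$ of a finite forest can be placed in $(\mathbb R^d,\|\cdot\|_\infty)$, with $d=|V|$, so that the unit ball around each $v$ meets $V$ in $N[v]$. Moreover, let $R$ be a monotone penalty on $\mathbb R^d$ and let $\mathcal D_{\mathcal X}$ be supported on $V$. Then:*

1. *Every hypothesis on $V$ extends to $\mathbb R^d$ with the same losses and penalties at all vertices.*
2. *Restriction to $V$ increases no loss or penalty, and maps $R$-efficient members of $\mathcal H_{\rm all}$ to $R$-efficient hypotheses on $V$.*

*Proof.* Let $d'$ be the graph distance truncated at 3. It is a metric, and the Fréchet map $v\mapsto(d'(v,u))_{u\in V}$ is an isometry. This proves the first assertion.

For $x\in\mathbb R^d$, let $V_x$ be the set of vertices within distance 1 of $x$. These vertices are pairwise at graph distance at most 2, so the subtrees $N[v]$, $v\in V_x$, intersect pairwise. Pairwise intersecting subtrees of a finite tree have a common vertex (the Helly property). Call such a vertex $\pi(x)$, choosing any vertex if $V_x$ is empty. We take $\pi(v)=v$ on $V$ and let $\pi(x)$ depend only on $V_x$ elsewhere. Then $\pi$ is measurable and maps the unit ball around $v$ onto $N[v]$.

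The extension $g\circ\pi$ proves (1). It also shows that the function $\Phi$ defining $R$ gives a penalty on $V$. Restriction shrinks the sets $h(U(v))$, which gives the first part of (2). Finally, if $h$ is $R$-efficient and $g$ is a hypothesis on $V$ agreeing with it on the support, then

$$\mathbb ER(h|_V,x)\le\mathbb ER(h,x)\le\mathbb ER(g\circ\pi,x)=\mathbb ER(g,x).\qquad\blacksquare$$

In particular, a surrogate minimizer on $V$, which exists by compactness, extends to a surrogate minimizer on $\mathbb R^d$.

For $n\ge3$ and $\omega\in\{+1,-1\}$, define

$$s=\frac B{2n+2},\qquad c_i=2is,\qquad y_i^\omega=c_i-\omega\kappa s,\qquad\theta_j^\omega=(2j+1)s-\omega\kappa s,$$

where $1\le i\le n$ and $0\le j\le n$. These numbers lie in $[0,B]$ and satisfy

$$|c_i-y_i^\omega|=\kappa s,\qquad|\theta^\omega_{i-1}-y_i^\omega|=|\theta_i^\omega-y_i^\omega|=s. \tag{5}$$

For $\theta\in\mathbb R^{n+1}$, put

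$$G_\omega(\theta)=\sum_{i=1}^n\max\{(\theta_{i-1}-y_i^\omega)^2,(\theta_i-y_i^\omega)^2\}.$$

**Lemma 11.** *For every $\theta$, $G_+(\theta)+G_-(\theta)\ge2(n-1)(1+\kappa)^2s^2$.*

*Proof.* The left side is at least $\sum_{j=1}^{n-1}\big[(\theta_j-y_j^+)^2+(y_{j+1}^--\theta_j)^2\big]$. Since $y_{j+1}^--y_j^+=2(1+\kappa)s$, each bracket is at least $2(1+\kappa)^2s^2$. $\blacksquare$

### A.2 Proof of Theorem 1

**The input space.** Start with the path $z_0,x_1,z_1,\dots,x_n,z_n$. Attach a leaf $p_i$ to each $x_i$, and a path $z_j,q_j,q_j'$ to each $z_j$. In this tree,

$$U(x_i)=\{x_i,p_i,z_{i-1},z_i\},\quad U(p_i)=\{p_i,x_i\},\quad U(q_j)=\{z_j,q_j,q_j'\},\quad U(q_j')=\{q_j,q_j'\}.$$

**The distribution.** For $\theta\in[-B,B]^{n+1}$, let $F(\theta)=\sum_iR(h,x_i)$, where $h(x_i)=h(p_i)=c_i$ and $h(z_j)=\theta_j$. This function is well defined because $R$ is local, and it is continuous. Let $\bar\theta$ minimize it. By Lemma 11, there is a sign $\omega$ with

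$$G_\omega(\bar\theta)\ge(n-1)(1+\kappa)^2s^2. \tag{6}$$

Let $\zeta=s^2/(4B^2(n+1))$ and let $M$ be large. Assign weights and labels as follows. The points $z_j$ have weight zero.

| Point | $x_i$ | $p_i$ | $q_j$ | $q_j'$ |
|---|---|---|---|---|
| Weight | $1$ | $M$ | $\zeta$ | $M$ |
| Label | $y_i^\omega$ | $c_i$ | $\bar\theta_j$ | $\bar\theta_j$ |

**The comparator.** Let $h^*$ equal $c_i$ at $x_i$ and $p_i$, equal $\theta_j^\omega$ at $z_j$, and equal $\bar\theta_j$ at $q_j$ and $q_j'$. It has zero adversarial loss at the points of weight $M$. By (5),

$$\operatorname{std}(h^*)^2=n\kappa^2s^2,\qquad\operatorname{adv}(h^*)^2\le ns^2+4B^2(n+1)\zeta=(n+1)s^2.$$

Hence $\operatorname{OPT}_\kappa(\mathcal H_{\rm all})^2\le(n+1)s^2$ for every $M$.

**Efficient hypotheses.** We claim that, for $M$ large enough, every $R$-efficient $h$ satisfies

$$\operatorname{adv}(h)^2\ge(n-2)(1+\kappa)^2s^2. \tag{7}$$

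Suppose not. Then there are $M_k\to\infty$ and $R$-efficient hypotheses $h_k$ violating (7). By compactness, we may assume $h_k\to h$. The weighted adversarial losses at $p_i$ and $q_j'$ stay bounded while $M_k\to\infty$, so

$$h(x_i)=h(p_i)=c_i,\qquad h(q_j)=h(q_j')=\bar\theta_j. \tag{8}$$

No $z_j$ belongs to the support or to the neighborhood of a point of weight $M_k$. By efficiency, the values $(h_k(z_j))_j$ therefore minimize

$$J(g)=\sum_iR(g,x_i)+\zeta\sum_jR(g,q_j)$$

when $g$ is held equal to $h_k$ at all other vertices. The function $J$ is continuous and does not depend on $k$, so the limit $h$ has the same minimizing property. Compare $h$ with the hypothesis obtained by resetting each $h(z_j)$ to $\bar\theta_j$. By (8), this gives

$$F\big((h(z_j))_j\big)+\zeta\sum_jR(h,q_j)\le F(\bar\theta).$$

Since $\bar\theta$ minimizes $F$, every $R(h,q_j)$ is zero. Thus $h$ is constant on $U(q_j)$, and $h(z_j)=\bar\theta_j$. It follows that

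$$\operatorname{adv}(h_k)^2\ge G_\omega\big((h_k(z_j))_j\big)\longrightarrow G_\omega(\bar\theta).$$

By (6), $h_k$ satisfies (7) for large $k$, a contradiction.

Choose $n$ with $(1+\kappa)\sqrt{(n-2)/(n+1)}>1+\kappa-\eta$. Lemma 10 now gives both assertions of the theorem. $\blacksquare$

**Remark 12.** Suppose that $R$ is only local and continuous. The vanishing condition was used solely through the following property: for every $j$ and $t$, when $h(q_j)=h(q_j')=t$, the unique minimizer of $R(h,q_j)$ over $h(z_j)$ is $t$. Under this property $\bar\theta$ minimizes both sums in $J$, the second uniquely, and the proof goes through.

If the property fails for some $j$ and $t$, take the point mass at $(q_j,t)$, for which $\operatorname{OPT}_\kappa(\mathcal H_{\rm all})=0$. A surrogate minimizer with zero adversarial error equals $t$ on $U(q_j)$, and its value at $z_j$ can be changed without increasing $R$. Some minimizer therefore has positive adversarial error, and (3) fails for every $C$.

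### A.3 Proof of Theorem 2

Let $\mathcal X$ be a single edge $\{x,z\}$ and let $s=B/6$. Define $h_\pm(x)=0$ and $h_\pm(z)=\pm(1+\kappa)s$, and set

$$\mathcal H=\{h_+,h_-\}\cup\{h\in\mathcal H_{\rm all}:|h(z)-h(x)|\ge B\}.$$

This set is compact and attains every value of $[-B,B]$ at both points. Choose a sign $\omega$ with $R(h_{-\omega},x)\le R(h_\omega,x)$, and let $\mathcal D$ be the point mass at $(x,\omega\kappa s)$. The pair $(\mathcal D,\mathcal H)$ is regular.

We have $\operatorname{std}(h_\omega)=\kappa s$, $\operatorname{adv}(h_\omega)=s$ and $\operatorname{adv}(h_{-\omega})=(1+2\kappa)s$. Every other hypothesis has $\operatorname{adv}\ge B/2=3s$. Hence $\operatorname{OPT}_\kappa(\mathcal H)=s$. Since $h_+(x)=h_-(x)$, the surrogate error of $h_{-\omega}$ is at most that of $h_\omega$. There is therefore a minimizer other than $h_\omega$, and it has $\operatorname{adv}\ge(1+2\kappa)s$. $\blacksquare$

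## Appendix B. Proofs of bounds for specific penalties

We use the pointwise triangle inequalities

$$\tilde\ell_1\le\ell_1+\rho,\qquad\rho\le\ell_1+\tilde\ell_1. \tag{9}$$

### B.1 Proof of Theorem 3

**(i)** By (4), $\mathcal E_{\tilde\ell_2}(h)\le\mathcal E^*_S(\mathcal H)+\Delta_S(h)$. By (9) and Jensen's inequality, every $g\in\mathcal H$ has $\mathcal E_S(g)\le\operatorname{adv}(g)^2+8B\operatorname{adv}(g)$. Take the infimum over $g$.

**(ii)** Take two disjoint edges $\{x_1,z_1\}$ and $\{x_2,z_2\}$. Give $x_2$ probability $q=t/(4B)$, give $x_1$ probability $1-q$, and label both points 0. Let $\mathcal H$ consist of the $h\in\mathcal H_{\rm all}$ such that, for some $\theta\in\mathbb R$,

$$h(z_1)-h(x_1)=t\theta,\qquad h(z_2)-h(x_2)=B(1-\theta).$$

This set is convex and compact. The choice $\theta=0$ allows any constant on the first edge, and $\theta=1$ allows any constant on the second. The hypothesis with $\theta=1$ and $h(x_1)=h(x_2)=0$ fits the labels and has adversarial error at most $t^2$. In particular, the pair is regular.

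We have $\mathbb E\rho=(1-q)t|\theta|+\frac t4|1-\theta|$, which strictly decreases as $\theta$ moves toward 0. With $h(x_1)$ and $h(x_2)$ fixed, such a move takes $h(z_1)$ toward $h(x_1)$ and $h(z_2)$ toward $h(x_2)+B$. A small move is thus feasible unless $h(z_2)=B$. Every $\rho$-efficient hypothesis therefore has $\theta=0$ or $h(z_2)=B$. In both cases its adversarial loss at $x_2$ is at least $B^2/4$, and its adversarial error is at least $qB^2/4=Bt/16$.

**(iii)** Let $K\ge3$, $\epsilon=K^{-2}$, $\lambda=\epsilon B/(4K^3)$ and $\mu=K^3\lambda^2/B^2$. Take an edge $\{u,u'\}$ with weights $\mu,\mu\epsilon$ and labels $0,B$. Take a disjoint path $v_1,\dots,v_K$ with weights 1 and labels $i\lambda$. The hypothesis equal to 0 on the edge and to the labels on the path has adversarial error $\mu\epsilon B^2+K\lambda^2=2K\lambda^2$.

A minimizer $h$ minimizes the objective separately on the two components.

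*Case I: $\tau\le\epsilon B/4$.* If $h(u')<3B/4$, the right derivative of the objective in $h(u')$ is at most $\mu(-\epsilon B/2+\tau(1+\epsilon))<0$. Hence $h(u')\ge3B/4$, and the weighted adversarial loss at $u$ is at least $9K^3\lambda^2/16$.

*Case II: $\tau>\epsilon B/4=K^3\lambda$.* Comparison with the zero function on the path gives $\tau\sum_i\rho(h,v_i)\le K^3\lambda^2$. Hence $\sum_i\rho(h,v_i)\le\lambda$, and $h$ is within $\lambda/2$ of a constant on the path. The vector $(i\lambda)_i$ has squared distance $K(K^2-1)\lambda^2/12$ from the constant vectors. The standard error, and thus the adversarial error, is at least

$$K\lambda^2\Big(\sqrt{(K^2-1)/12}-\tfrac12\Big)^2.$$

In both cases the ratio to $2K\lambda^2$ tends to infinity with $K$, uniformly in $\tau$. $\blacksquare$

### B.2 Proof of Theorem 4

**Upper bound.** Fix $N>\operatorname{OPT}_\kappa(\mathcal H)$ and choose $h^*$ with $\operatorname{adv}(h^*)\le N$ and $\operatorname{std}(h^*)\le\kappa N$. By (9),

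$$\mathcal E_S(h^*)\le\kappa^2N^2+\tfrac\kappa{1+\kappa}(1+\kappa)^2N^2=\kappa(1+2\kappa)N^2.$$

By (9) and the Cauchy–Schwarz inequality,

$$\operatorname{adv}(h)\le\operatorname{std}(h)+(\mathbb E\rho^2)^{1/2}\le\sqrt{(2+1/\kappa)\mathcal E_S(h)}\le(1+2\kappa)N+\sqrt{(2+1/\kappa)\Delta_S(h)}.$$

Let $N$ decrease to $\operatorname{OPT}_\kappa(\mathcal H)$.

**Lower bound.** By Lemma 10, it suffices to work on the seven-vertex tree with edges $xp$, $xu$, $uu'$, $xz$, $zq$ and $qq'$. Let $s=B/2$, $t=(1+\kappa)s$, $0<\beta<s/5$, $\zeta>0$ and $M=9s^2/\beta^2$. Give $u$ and $z$ weight zero, and use the following weights and labels.

| Point | $x$ | $p$ | $u'$ | $q$ | $q'$ |
|---|---|---|---|---|---|
| Weight | $1$ | $M$ | $M$ | $\zeta$ | $M$ |
| Label | $-\kappa s$ | $0$ | $-t$ | $t$ | $t$ |

Let $h^*$ be 0 on $\{x,p,z\}$, be $-t$ on $\{u,u'\}$, and be $t$ on $\{q,q'\}$. Then $\operatorname{std}(h^*)^2=\kappa^2s^2$ and $\operatorname{adv}(h^*)^2=s^2+\zeta t^2$. Thus $\operatorname{OPT}_\kappa(\mathcal H_{\rm all})^2\le s^2+\zeta t^2$.

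Let $h$ be $\varphi(\rho)$-efficient. We show that $\operatorname{adv}(h)\ge(1+2\kappa)s-5\beta$. We may assume $\operatorname{adv}(h)\le3s$. By the choice of $M$, $h$ is then within $\beta$ of $h^*$ at every vertex except possibly $z$.

Suppose that $h(z)<t-5\beta$, so that $\rho(h,q)>4\beta$. Reset $h(z)$ to $t-3\beta$. Afterwards $\rho(h,q)\le4\beta$ and

$$|h(z)-h(x)|\le t-2\beta\le|h(u)-h(x)|,$$

so $\rho(h,x)$ has not increased. No other point of the support has $z$ in its neighborhood. This contradicts efficiency.

Hence $h(z)\ge t-5\beta$, and the loss at $x$ gives $\operatorname{adv}(h)\ge t+\kappa s-5\beta$, as claimed. Taking $\beta$ and $\zeta$ small completes the proof. $\blacksquare$

### B.3 Proof of Theorem 5

We treat outputs in $\mathbb R^k$ and write $\|\cdot\|$ for $L^2(\mathcal D)$ norms.

**Lifting.** A *lift* of $h\in\mathcal H$ is an element

$$Z=(Z_1,Z_2,Z_3)=\big(y-h(x),\ h(x)-a,\ \sqrt\kappa\,r\big)\in L^2(\mathcal D;\mathbb R^{2k+1}),$$

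where $a$ and $r$ are square-integrable functions of $(x,y)$ with $r\ge\sup_{x'\in U(x)}|h(x')-a|$ almost surely. Every lift satisfies $\|Z\|^2\ge\mathcal E_{S_\kappa}(h)$. Equality holds for the *optimal lift*, in which $a$ is the minimizer defining $R_\kappa(h,x)$ and $r$ is as small as allowed. This minimizer is bounded. It is measurable because the objective is measurable in $x$, and continuous and strongly convex in $a$.

Define the seminorm

$$\Lambda(Z)=\|Z_1+Z_2\|+\|Z_3\|/\sqrt\kappa .$$

By the Cauchy–Schwarz inequality, for every $Z$,

$$\Lambda(Z)\le\sqrt{2+1/\kappa}\,\|Z\|. \tag{10}$$

For every lift $Z$ of $h$, the inequality $|h(x')-y|\le|y-a|+r$ gives

$$\operatorname{adv}(h)\le\Lambda(Z). \tag{11}$$

Fix $N>\operatorname{OPT}_\kappa(\mathcal H)$ and choose $h^*$ with $\operatorname{adv}(h^*)\le N$ and $\operatorname{std}(h^*)\le\kappa N$. Taking $a=y$ and the smallest allowed radius $r^*$ gives a lift

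$$Z^*=(e,-e,\sqrt\kappa\,r^*),\qquad e=y-h^*(x),\qquad\|e\|\le\kappa N,\quad\|r^*\|\le N.$$

**Arbitrary sets.** We have $\mathcal E^*_{S_\kappa}(\mathcal H)\le\|Z^*\|^2\le\kappa(1+2\kappa)N^2$. Applying (10) and (11) to the optimal lift of $h$ gives

$$\operatorname{adv}(h)\le(1+2\kappa)N+\sqrt{(2+1/\kappa)\Delta_{S_\kappa}(h)}.$$

**Convex sets.** The constraint on $(h,a,r)$ is convex and the map to $Z$ is affine. The set of all lifts of members of $\mathcal H$ is therefore convex. Let $Z^0$ be the element of smallest norm in its closure. Then $\|Z^0\|^2=\mathcal E^*_{S_\kappa}(\mathcal H)$, and every lift $Z$ satisfies

$$\|Z^0\|^2\le\langle Z^0,Z\rangle,\qquad\text{hence}\qquad\|Z-Z^0\|^2\le\|Z\|^2-\|Z^0\|^2. \tag{12}$$

Put

$$P=\|Z^0_1+Z^0_2\|,\qquad Q=\|Z^0_1-Z^0_2\|,\qquad W=\|Z_3^0\|/\sqrt\kappa .$$

By the parallelogram law and (12) applied to $Z^*$,

$$\tfrac12(P^2+Q^2)+\kappa W^2=\|Z^0\|^2\le\langle Z_1^0-Z_2^0,e\rangle+\sqrt\kappa\,\langle Z_3^0,r^*\rangle\le\kappa N(Q+W).$$

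Consequently,

$$\begin{aligned}
0&\le\tfrac12(P-\kappa N)^2+\tfrac12(Q-\kappa N)^2+\kappa(W-N)^2\\
&=\|Z^0\|^2-\kappa N(P+Q+2W)+\kappa(1+\kappa)N^2\\
&\le\kappa N\big[(1+\kappa)N-P-W\big].
\end{aligned}$$

Thus $\Lambda(Z^0)=P+W\le(1+\kappa)N$.

For the optimal lift $Z$ of any $h\in\mathcal H$, (12) gives $\|Z-Z^0\|^2\le\Delta_{S_\kappa}(h)$. By (10) and (11),

$$\operatorname{adv}(h)\le\Lambda(Z^0)+\Lambda(Z-Z^0)\le(1+\kappa)N+\sqrt{(2+1/\kappa)\Delta_{S_\kappa}(h)}.$$

Letting $N$ decrease to $\operatorname{OPT}_\kappa(\mathcal H)$ proves both bounds. $\blacksquare$

### B.4 Proof of Theorem 7

By (9), $\tilde\ell_1\le S\le2\ell_1+\tilde\ell_1$, which gives the upper bound.

For the lower bound, take $n$ disjoint edges $\{x_i,z_i\}$, give each $x_i$ weight 1, and let $s=B/2$. For $\theta$ in the probability simplex, define $h_\theta(x_i)=0$ and $h_\theta(z_i)=(1+\kappa)s\theta_i$. These hypotheses form a compact convex set $\mathcal H$ and agree on the support. If $\bar\theta$ minimizes $\sum_iR(h_\theta,x_i)$, then $h_{\bar\theta}$ is a surrogate minimizer for every labeling, every $L$ and every $\tau$.

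Choose $j$ with $\bar\theta_j\le1/n$. Label $x_j$ by $\kappa s$ and the other points by 0. The $j$th vertex of the simplex has standard $\ell_1$ error $\kappa s$ and adversarial $\ell_1$ error $s$. On the other hand,

$$\mathcal E_{\tilde\ell_1}(h_{\bar\theta})\ge\kappa s+(1+\kappa)s(1-1/n).$$

Let $n\to\infty$. $\blacksquare$

## Appendix C. Proofs for semi-supervised adversarial regression

### C.1 Proof of Theorem 8

We use two standard results (Mohri et al., 2018). First, for a class $\mathcal G$ with values in $[0,b]$, with probability at least $1-\delta$, all empirical means are within $2\mathfrak R_m(\mathcal G)+b\sqrt{\log(2/\delta)/(2m)}$ of their expectations. Second, composing with $c$-Lipschitz functions multiplies the Rademacher complexity by at most $c$.

On $[-B,B]$, the squared loss is $4B$-Lipschitz in the prediction and bounded by $4B^2$. Taking the convex hull does not change $\mathfrak R_m$, and the penalty term is computed exactly. With probability at least $1-\delta$, the objective is therefore within

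$$u=8B\,\mathfrak R_m(\mathcal H)+4B^2\sqrt{\log(2/\delta)/(2m)}$$

of $\mathcal E_{S_\kappa}$, uniformly over $\operatorname{conv}\mathcal H$. Relative to that set, $\Delta_{S_\kappa}(\hat h)\le2u+B^2/m$. Apply Theorem 5 and use $\operatorname{OPT}_\kappa(\operatorname{conv}\mathcal H)\le\operatorname{OPT}_\kappa(\mathcal H)$. $\blacksquare$

### C.2 Proof of Theorem 9

We apply the usual no-free-lunch argument to independent copies of the chain in Appendix A.1, whose notation we keep. Choose $n$ with $(1+\kappa)\sqrt{(n-2)/n}>1+\kappa-\eta$. This fixes $s$ independently of $m$.

For a large integer $T$ and $1\le k\le T$, define the real numbers

$$x_{k,i}=k(2n+4)+2i,\qquad z_{k,j}=k(2n+4)+2j+1,$$

where $1\le i\le n$ and $0\le j\le n$. Let $\mathcal D_{\mathcal X}$ be uniform on the points $x_{k,i}$. For $\omega\in\{\pm1\}^T$, let $h_\omega$ equal $c_i$ on the open interval $(x_{k,i}-1,x_{k,i}+1)$, equal $\theta_j^{\omega_k}$ at $z_{k,j}$, and vanish elsewhere. The members of $\mathcal H=\{h_\omega\}$ agree on the support, so $\mathfrak R_m(\mathcal H)=0$.

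Let $\mathcal D_\omega$ label $x_{k,i}$ by $y_i^{\omega_k}$. By (5), $\operatorname{std}(h_\omega)=\kappa s$ and $\operatorname{adv}(h_\omega)=s$ under $\mathcal D_\omega$, so $\operatorname{OPT}_\kappa(\mathcal H)\le s$.

We may assume that the learner's output takes values in $[-B,B]$, since clipping does not increase its loss. With $\hat\theta^k=(\hat h(z_{k,j}))_j$,

$$nT\operatorname{adv}(\hat h)^2\ge\sum_{k=1}^TG_{\omega_k}(\hat\theta^k),$$

and each term lies in $[0,4nB^2]$.

Draw $\omega$ uniformly, and condition on the sample and the learner's randomness. At least $T-m$ copies contain no sample point, and their signs remain independent and uniform. By Lemma 11, the sum over these copies has conditional mean at least $(T-m)(n-1)(1+\kappa)^2s^2$. Its conditional variance is at most $16Tn^2B^4$. By Chebyshev's inequality, for $T$ large enough in terms of $m$, $n$, $\kappa$ and $\eta$, the sum is at least $T(n-2)(1+\kappa)^2s^2$ with conditional probability at least $1-\eta$.

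On this event, $\operatorname{adv}(\hat h)>(1+\kappa-\eta)s$. Averaging over the conditioning shows that this inequality holds with probability at least $1-\eta$ for some fixed $\omega$. $\blacksquare$
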